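\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Obj}{\mathcal{O}}
\newcommand{\Grid}{\mathcal{I}}
\newcommand{\Crho}{\operatorname{C}_\rho}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Unknown Subclass Priors Slow Down Binned PAV Calibration:\\
Sharp Worst-Case Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{pool-adjacent-violators (PAV) algorithm} sorts the scores of a binary classifier into bins, and Br\"ummer and du~Preez showed that the same bins are optimal for every regular binary proper scoring rule and every prior. We determine how much of this survives when the two classes consist of $K$ \emph{subclasses} in total, whose priors are revealed only after the bins have been chosen. For fixed $K$ and every such scoring rule, monotonic calibration with $N$ bins has a worst-case excess cost over PAV, on the supervised data, of order at least $N^{-\beta}$, where $\beta=2^{K-1}/(2^{K-1}-1)$. The exponent is $2$ without subclasses, $4/3$ for three subclasses and $8/7$ for four. One greedily chosen binning attains this rate simultaneously for all priors and all rules that meet a mild tail condition, including the logarithmic and Brier rules. The lower bound also holds for any monotonic calibration scheme that stores $N$ bits. The underlying geometric result is that $O(\varepsilon^{-(1-2^{1-K})})$ vertices suffice, and can be necessary, to approximate the convex hull of a curve of unit length in $\R^K$ to within $\varepsilon$.
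\end{abstract}

\noindent\textbf{Key words.} pool-adjacent-violators algorithm, proper scoring rule, calibration, ROC convex hull, polytope approximation

\section{Introduction}
A calibrator is often trained before anyone knows the conditions in which it will be used. The PAV algorithm suits this situation well. Br\"ummer and du~Preez~\cite{bdp} proved that one monotonic assignment of log-likelihood-ratios is optimal for all regular binary proper scoring rules and all priors. Our contribution is to measure, with matching lower and upper bounds, how far this independence of the prior can be extended to classes that are mixtures of subclasses.

Below, \S\ref{sec:sub} introduces subclasses, \S\ref{sec:rules} recalls the scoring rules, and \S\ref{sec:bins} explains what we ask of a calibrator that does not know the prior.

The problem is then stated in \S\ref{sec:problem} and compared with earlier work in \S\ref{sec:previous}. The two bounds are proved in \S\ref{sec:proof}. In \S\ref{sec:bits} the lower bound is extended from bins to arbitrary stored summaries, and \S\ref{sec:discussion} discusses the scope of the results.

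In brief, for a fixed number $K\ge2$ of subclasses, put
\begin{equation}\label{eq:exponents}
d=K-1,\qquad \alpha=1-2^{-d},\qquad \beta=1/\alpha .
\end{equation}
We compare monotonic calibrators with PAV on the supervised data, at the worst labels and the worst prior. Then (i) under every regular binary proper scoring rule, $N$ bins lose at least a constant times $N^{-\beta}$ (theorem~\ref{th:lower}); (ii) one choice of $N$ bins attains this rate for all rules that satisfy the tail condition~\eqref{eq:kappa} (theorem~\ref{th:upper}); and (iii) the lower bound remains true with $N$ bits of any kind in place of $N$ bins (theorem~\ref{th:bits}).

\subsection{Calibration with subclasses}
\label{sec:sub}
A classifier outputs a real score, with larger values favouring the \emph{target} class $\theta_1$ over the \emph{non-target} class $\theta_2$. A calibrator is a non-decreasing map from scores to probabilities of $\theta_1$.

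We suppose that each trial also belongs to one of $K$ subclasses. Subclass $k$ is part of the class $\theta(k)\in\{\theta_1,\theta_2\}$. Both classes occur, and we number the subclasses so that $\theta(1)=\theta_1$. The setting of~\cite{bdp} is $K=2$. Spoofing-robust speaker verification has $K=3$: one score must separate targets from both ordinary impostors and spoofing attacks, and the three priors depend on the application~\cite{adcf}.

\subsection{Regular binary proper scoring rules}
\label{sec:rules}
Following~\cite{bdp}, a \emph{regular binary proper scoring rule} (RBPSR) is specified by a probability distribution $\rho$, which we take on the open interval $(0,1)$:
\begin{equation}\label{eq:rule}
\Crho(\theta_1,p)=\int_{\eta>p}\frac{\rho(d\eta)}{\eta},\qquad
\Crho(\theta_2,p)=\int_{\eta\le p}\frac{\rho(d\eta)}{1-\eta}.
\end{equation}
Write $\bar\eta=\min(\eta,1-\eta)$. Our lower bounds hold for every $\rho$. Our upper bound needs the \emph{tail condition}
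\begin{equation}\label{eq:kappa}
\kappa_\delta(\rho)=\int\bar\eta^{-\delta}\rho(d\eta)<\infty ,
\end{equation}
where $\delta\in(0,1]$ is fixed in advance and may be arbitrarily small. The bounded rules are those with $\kappa_1(\rho)<\infty$. They include the Brier rule and the cost of hard decisions at a threshold. Any $\delta<1$ also admits the logarithmic rule, for which $\rho$ is uniform.

\subsection{Binning before the prior is known}
\label{sec:bins}
A prior assigns a weight $v_k$ to each trial of subclass $k$. When $K=2$, the blocks formed by PAV do not depend on the weights. This fails when $K=3$. Let subclasses $2$ and $3$ be non-targets, and let the labels in order of score be $1,2,1,3$. PAV pools the first two trials at $v_1/(v_1+v_2)$ and the last two at $v_1/(v_1+v_3)$. These blocks stay apart exactly when $v_3<v_2$.

We therefore ask for less. The bins must be chosen without the prior, but the probabilities assigned to them may be optimized afterwards, with full knowledge of the prior and the rule. Only the bin boundaries and the subclass counts in each bin need to be stored. The question is how much this loses against running PAV on all of the data once the prior is known.

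\section{Main problem statement}
\label{sec:problem}
\begin{enumerate}
\item The input is a sequence of labels $\ell_1,\ldots,\ell_T\in\{1,\ldots,K\}$, listed in order of increasing score. Label $k$ occurs $T_k\ge1$ times.
\item A \emph{prior} $\pi$ is a probability vector with $K$ positive entries. It gives the weights $v_k=\pi_k/T_k$ and the objective
\[
\Obj_{\pi,\rho}(\pvec)=\sum_{t=1}^T v_{\ell_t}\Crho\bigl(\theta(\ell_t),p_t\bigr).
\]
For $K=2$ this is the PAV-LLR objective of~\cite{bdp}.
\item A sequence $\pvec$ is \emph{feasible} if $0\le p_1\le\cdots\le p_T\le1$. Its \emph{excess} is $\Obj_{\pi,\rho}(\pvec)$ minus the minimum over all feasible sequences. That minimum is attained by weighted PAV~\cite{barlow,jmz}.
\item A \emph{cut} is an index $t\in\{0,\ldots,T\}$; it separates the first $t$ trials from the others. A \emph{binning} is a set $B$ of cuts that contains $0$ and $T$. It has $|B|-1$ bins. A sequence \emph{respects} $B$ if $p_t=p_{t+1}$ for all $t\notin B$. Let $R_{\pi,\rho}(B)$ be the least excess of a feasible sequence that respects $B$.
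\item Given the labels and $N\ge1$, we seek a binning with at most $N$ bins that makes $\sup_\pi R_{\pi,\rho}(B)$ small.
\end{enumerate}
Throughout, $C$ and $c$ with subscripts denote positive constants that depend only on those subscripts. Their values may change from line to line.

\section{Relationship of our bounds to previous work}
\label{sec:previous}
The PAV algorithm is due to Ayer et al.~\cite{ayer}. Its simultaneous optimality for many losses is treated in~\cite{barlow,bdp,jmz}. For two classes its blocks correspond to the edges of the ROC convex hull~\cite{fnm}, whose usefulness under unknown priors and costs was stressed in~\cite{pf}. The largest possible number of blocks is of order $T^{2/3}$, and Rossellini et al.~\cite{rbrs} recently found the sharp constant. These results concern exact solutions, without unknown subclass weights. Our bounds concern approximate solutions, and the upper bound does not depend on $T$.

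Lemma~\ref{lem:threshold} below turns our problem into that of approximating the convex hull of a curve of bounded length in $\R^K$. For general convex bodies, $O(\varepsilon^{-(K-1)/2})$ vertices or facets suffice~\cite{bi,dudley}; see also the $\varepsilon$-kernels of~\cite{ahv}. The refinement in terms of surface area~\cite{afm} gives no better worst-case exponent here, because the hull of such a curve can have area of order one. Sampling the curve evenly, which amounts to binning by quantiles, takes $O(\varepsilon^{-1})$ points. For bounded rules and $K\ge3$, these methods bound the excess by $O(N^{-1})$ at best, while the classical planar example gives a lower bound of order $N^{-2}$. We know of no earlier result between these two rates. Neither is the true rate for any $K\ge3$.

Several of our tools are borrowed. Lemma~\ref{lem:threshold} is the known reduction to thresholds~\cite{schervish,jmz}, proved here for completeness. Bounding the size of an approximation by packing disjoint convex regions is the method of~\cite{bl,afm}. Choosing a submatrix of maximal volume, as in lemma~\ref{lem:frame}, is a device from low-rank approximation~\cite{gt}. Deleting exposed points independently, as in \S\ref{sec:bits}, is the usual route to entropy lower bounds for convex sets~\cite{dudley}. What we add is a curve with $d$ nested scales, each the square of the one before, and a packing argument that works in every dimension from $0$ to $d$ and shows that no curve is harder.

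\section{Proof of the sharp rate}
\label{sec:proof}
The proof has three parts. Lemma~\ref{lem:threshold} expresses the excess through hard decisions. Lemmas~\ref{lem:chain}--\ref{lem:average} construct and analyse the hard label sequences, leading to theorem~\ref{th:lower}. Lemmas~\ref{lem:frame} and~\ref{lem:overlap} give a packing bound, theorem~\ref{th:packing}, which limits the number of steps of the algorithm in theorem~\ref{th:upper}.

\subsection{Decomposition into thresholds}
Let $z_k(t)$ count the labels $k$ among the first $t$ trials, and let $z(t)\in\Z^K$ be the vector of these counts. Rejecting the first $t$ trials and accepting the others gives error rates $E_k(t)$. A prior $\pi$ and a threshold $\eta\in(0,1)$ give them costs $\chi_k$:
\[
\bigl(E_k(t),\chi_k\bigr)=
\begin{cases}
\bigl(z_k(t)/T_k,\ (1-\eta)\pi_k\bigr), & \theta(k)=\theta_1,\\
\bigl(1-z_k(t)/T_k,\ \eta\pi_k\bigr), & \theta(k)=\theta_2.
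\end{cases}
\]
Define the \emph{decision cost} of a cut and the \emph{gap} of a binning by
\[
e_{\pi,\eta}(t)=\sum_k\chi_kE_k(t),\qquad
G_B(\pi,\eta)=\min_{t\in B}e_{\pi,\eta}(t)-\min_{0\le t\le T}e_{\pi,\eta}(t).
\]
Since $e_{\pi,\eta}(0)\le\eta$ and $e_{\pi,\eta}(T)\le1-\eta$, every binning satisfies
\begin{equation}\label{eq:trivial}
G_B(\pi,\eta)\le\min_{t\in B}e_{\pi,\eta}(t)\le\bar\eta .
\end{equation}
For feasible $\pvec$, let $t_{\pvec}(\eta)$ be the number of trials with $p_t<\eta$.

\begin{lemma}\label{lem:threshold}
The excess of a feasible $\pvec$ is
\begin{equation}\label{eq:excess}
\int\Bigl(e_{\pi,\eta}\bigl(t_{\pvec}(\eta)\bigr)-\min_t e_{\pi,\eta}(t)\Bigr)\frac{\rho(d\eta)}{\eta(1-\eta)},
\end{equation}
and for every binning $B$,
\begin{equation}\label{eq:R}
R_{\pi,\rho}(B)=\int G_B(\pi,\eta)\frac{\rho(d\eta)}{\eta(1-\eta)}.
\end{equation}
\end{lemma}
\begin{proof}
Substituting~\eqref{eq:rule} into the objective gives
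\[
\Obj_{\pi,\rho}(\pvec)=\int e_{\pi,\eta}\bigl(t_{\pvec}(\eta)\bigr)\frac{\rho(d\eta)}{\eta(1-\eta)}.
\]
If $\pvec$ respects $B$, then $t_{\pvec}(\eta)\in B$. We show that one such $\pvec$ minimizes the integrand over $B$ for all $\eta$ at once.

Let $V(t)$ be the total weight of the first $t$ trials, and $V_1(t)$ the weight of the targets among them. Then $e_{\pi,\eta}(t)=e_{\pi,\eta}(0)+V_1(t)-\eta V(t)$, and $V$ is strictly increasing. Hence the smallest minimizer $\tau(\eta)$ over $B$ is non-decreasing and left-continuous in $\eta$. Put $p_t=\sup\{\eta:\tau(\eta)<t\}$, with $\sup\emptyset=0$. This sequence is feasible and respects $B$. Also $p_t<\eta$ exactly when $t\le\tau(\eta)$, so $t_{\pvec}=\tau$.

The least objective among sequences respecting $B$ is therefore obtained by integrating $\min_{t\in B}e_{\pi,\eta}(t)$. It is finite by~\eqref{eq:trivial}. Applying this to $B$ and to the set of all cuts gives both formulas.
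\end{proof}

\subsection{Nested sweeps}
\label{sec:sweeps}
We arrange the labels so that the path $z(t)$ visits a $d$-dimensional grid of points on a paraboloid. It visits them in the order of an odometer. One step in any digit must be long enough to make up for resetting all the faster digits, because counts cannot decrease.

Let $\sigma_k=1$ for target subclasses and $\sigma_k=-1$ for the others. The hyperplane $\sigma^\perp$ is rational and meets the open positive orthant. We can therefore fix a basis $g_1,\ldots,g_d$ of it whose entries are positive integers. For example, if $\sigma=(1,-1,-1)$, take $(3,2,1)$ and $(3,1,2)$. Let $\bar g$ be the largest entry. Adding $g_0=(1,0,\ldots,0)$ gives a basis of $\R^K$.

For $\phi\in\R^K$ with $\phi_1=1$, put $u_j=-\ip{\phi}{g_j}$ for $1\le j\le d$. The map $\phi\mapsto u$ is an affine bijection onto $\R^d$ that sends $\sigma$ to $0$. Fix an integer $\Lambda\ge1$ so large that
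\begin{equation}\label{eq:signs}
\|u\|_\infty\le2/\Lambda\quad\Longrightarrow\quad \tfrac12\le\sigma_k\phi_k\le2\ \text{ for all }k.
\end{equation}
There are finitely many $\sigma$, so $\bar g$ and $\Lambda$ are bounded in terms of $K$.

For an integer $m\ge2$, let $M_1=m$ and $M_{j+1}=d(\bar g+1)M_j^2$. Define
\[
\Grid=\prod_{j=1}^d\{0,\ldots,M_j-1\},\qquad
P(i)=\sum_{j=1}^d\bigl(\Lambda M_j\,i_j\,g_j+i_j^2\,g_0\bigr)\quad(i\in\Grid).
\]
Order $\Grid$ lexicographically, with $i_d$ the most significant digit. Put $n=|\Grid|$ and $t(i)=\|P(i)\|_1$. Let $(T_1,\ldots,T_K)$ be the last point $P(i)$, and let $T$ be the sum of its entries.

\begin{lemma}\label{lem:chain}
The first point is $P(0)=0$, and each later point exceeds its predecessor in every coordinate. Up to factors depending only on $K$, we have $n\asymp m^{2^d-1}$ and $T\asymp m^{2^d}\asymp n^\beta$.
\end{lemma}
\begin{proof}
In passing to the next index, some digit $j$ increases by one and all digits $l<j$ return to zero. The increase adds at least $\Lambda M_j$ to each coordinate. If $j>1$, the resets remove at most $(j-1)\Lambda(\bar g+1)M_{j-1}^2<\Lambda M_j$. The sizes follow from $M_j\asymp m^{2^{j-1}}$, $n=\prod_jM_j$ and $T\asymp M_d^2$.
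\end{proof}

Call $A\subseteq\Grid$ \emph{admissible} if it contains the first and last index. It defines a label sequence $\ell^A$ as follows. For each pair of consecutive elements $i,i'$ of $A$, append a \emph{segment} with subclass counts $P(i')-P(i)$, placing all of its targets before all of its non-targets. Then $z(t(i))=P(i)$ for $i\in A$. The counts $T_1,\ldots,T_K$ are the same for every $A$.

Given $\phi$, put $\xi_j=\Lambda M_ju_j/2$. We say that $\phi$ \emph{selects} $i\in\Grid$ if $\|\xi-i\|_\infty\le1/4$. It can select at most one index.

\begin{lemma}\label{lem:margin}
Let the labels be $\ell^A$ and let $\phi$ select $i$. Suppose that either $i\in A$ and $t\ne t(i)$, or $i\notin A$ and $t=t(i)$. Then
\[
\ip{\phi}{z(t)}\ge\min_s\ip{\phi}{z(s)}+\tfrac12 .
\]
\end{lemma}
\begin{proof}
Since $|\xi_j|\le M_j$, \eqref{eq:signs} applies. Along a segment, $\ip{\phi}{z(t)}$ first rises by at least $1/2$ per trial and then falls by at least $1/2$ per trial. At a cut strictly inside a segment, it therefore exceeds its value at one of the two ends by at least $1/2$. This settles all such cuts, including $t(i)$ when $i\notin A$.

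It remains to consider $i\in A$ and $t=t(i')$ with $i'\in A\setminus\{i\}$. By construction,
\[
\ip{\phi}{P(i')}=\|i'-\xi\|_2^2-\|\xi\|_2^2 ,
\]
and likewise for $i$. Each coordinate in which $i'$ differs from $i$ contributes at least $(3/4)^2-(1/4)^2=1/2$ to the difference.
\end{proof}

\subsection{The lower bound}
A scoring rule averages over thresholds, so one badly served threshold is not enough. We use a random prior to give every grid point a share of order $1/n$. The next lemma allows arbitrary feasible sequences, because we use it again in \S\ref{sec:bits}.

\begin{lemma}\label{lem:average}
Fix an RBPSR $\rho$ and $m\ge2$. Let a feasible sequence $\pvec^\pi$ of length $T$ be given for every prior $\pi$. Then there is a set $H\subseteq\Grid$ with these properties:
\begin{enumerate}
\item[(i)] For every admissible $A$ there is a prior $\pi$ at which the excess of $\pvec^\pi$, on the labels $\ell^A$, is at least $c_{K,\rho}\,|A\triangle H|/(nT)$.
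\item[(ii)] If every $\pvec^\pi$ respects a binning $B$, then $|H|\le|B|$.
\end{enumerate}
\end{lemma}
\begin{proof}
To each $(\pi,\eta)$ associate the vector $\phi$ with
\[
\phi_k=\frac{v_k}{v_1}\ \text{ for targets},\qquad
\phi_k=-\frac{\eta}{1-\eta}\,\frac{v_k}{v_1}\ \text{ for non-targets}.
\]
It does not depend on $A$, and
\begin{equation}\label{eq:phi}
e_{\pi,\eta}(t)=e_{\pi,\eta}(0)+(1-\eta)v_1\ip{\phi}{z(t)}.
\end{equation}
Choose $L_0$ so that $J=\{\eta:|\logit\eta|\le L_0\}$ has $\rho(J)\ge1/2$, and put $L=L_0+\log2$. Draw the prior so that the $d$ numbers $\log(v_k/v_1)$, $k\ge2$, are independent and uniform on $[-L,L]$. Since $\sum_kv_kT_k=1$, every such prior has $v_1\ge \exp(-L)/T$.

Fix $\eta\in J$. The vector $(\log|\phi_k|)_{k\ge2}$ is uniform on a box of side $2L$ that contains $[-\log2,\log2]^d$. By~\eqref{eq:signs}, the density of $u$ is thus at least $c_{K,\rho}$ on the cube $\|u\|_\infty\le2/\Lambda$. The values of $u$ that select $i$ form a box in this cube, of volume $\prod_j(\Lambda M_j)^{-1}=\Lambda^{-d}/n$.

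Let $\mu$ be the product of the distribution of $\pi$ with $\rho$, and let $X_i$ be the set of pairs $(\pi,\eta)$ whose $\phi$ selects $i$. The sets $X_i$ are disjoint, and we have shown that
\begin{equation}\label{eq:share}
\mu(X_i)\ge c_{K,\rho}/n\quad\text{for all }i\in\Grid .
\end{equation}
By the law of large numbers, we may replace the distribution of $\pi$ by a finite sample from it and keep~\eqref{eq:share} with half the constant. No measurability of $\pi\mapsto\pvec^\pi$ is then needed.

Put $i$ in $H$ if $t_{\pvec^\pi}(\eta)=t(i)$ on at least half of $X_i$, as measured by $\mu$. If every $\pvec^\pi$ respects $B$, then $t(i)\in B$ for all $i\in H$. The cuts $t(i)$ are distinct, which proves~(ii).

If $i\in A\triangle H$, then on at least half of $X_i$ the cut $t_{\pvec^\pi}(\eta)$ meets the hypothesis of lemma~\ref{lem:margin}. There, by~\eqref{eq:phi}, the function integrated against $\rho$ in~\eqref{eq:excess} is at least $v_1/(2\eta)\ge \exp(-L)/(2T)$. Elsewhere it is non-negative. Summing over $i\in A\triangle H$ and using~\eqref{eq:share} bounds the average excess over $\pi$ from below, which proves~(i).
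\end{proof}

\begin{theorem}\label{th:lower}
For every $N\ge1$ there is a label sequence of length $T\le C_KN^\beta$ such that, for every RBPSR $\rho$ and every binning $B$ with at most $N$ bins,
\[
\sup_\pi R_{\pi,\rho}(B)\ge c_{K,\rho}\,N^{-\beta}.
\]
\end{theorem}
\begin{proof}
Take the least $m\ge2$ for which $n\ge2(N+1)$. By lemma~\ref{lem:chain}, $n\asymp N$ and $T\asymp N^\beta$. Use the labels $\ell^A$ with $A=\Grid$, and let $\pvec^\pi$ be a best feasible sequence respecting $B$. Lemma~\ref{lem:average}(ii) gives $|A\triangle H|\ge n-(N+1)\ge n/2$. Part~(i) then gives an excess of at least $c_{K,\rho}/T$.
\end{proof}

\subsection{Packing optimal cuts}
We now show that no path of bounded length has many more well-separated optima than the one just constructed. This subsection is purely geometric.

Consider finitely many affine functions $f_s(w)=\ip{w}{x_s}-y_s$ on $U=[-1,1]^d$, with maximum $h$. Call $(u,s)$ an \emph{optimal pair} if $u\in U$ and $f_s(u)=h(u)$. Its \emph{regret function} $D=h-f_s$ is convex, non-negative and zero at $u$. Fix $0<\gamma\le1$, and put
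\[
q=\gamma^{1/2^d},\qquad \omega_r=\frac{\gamma}{4d\,q^{2^r}}\quad(0\le r\le d).
\]
To an optimal pair we attach the compact convex set
\[
Z=\{b\in\R^d:\ u+b\in U,\ D(u+b)\le\gamma\},
\]
which contains $0$. For $I\subseteq\{1,\ldots,d\}$ of size $r$, let $\det_I(b_1,\ldots,b_r)$ be the determinant of these vectors restricted to the coordinates in $I$. The empty determinant is $1$.

The next lemma splits the coordinates into two groups. In the first, $Z$ has large volume. In the second, $x_s$ can be rounded to a grid at little cost.

\begin{lemma}\label{lem:frame}
For every optimal pair $(u,s)$ there are a set $I$, of some size $r$, vectors $b_1,\ldots,b_r\in Z$ and a vector $a\in\R^d$ such that:
\begin{enumerate}
\item[(i)] $|\det_I(b_1,\ldots,b_r)|\ge q^{2^r-1}$;
\item[(ii)] $\ip{b_i}{a}=0$ for all $i$, and $(x_s+a)_j=\omega_r\lfloor(x_s)_j/\omega_r\rfloor$ for all $j\notin I$;
\item[(iii)] $|\ip{w-u}{a}|\le(\gamma+D(w))/4$ for all $w\in U$.
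\end{enumerate}
\end{lemma}
\begin{proof}
Choose $r$, $I$ and $b_1,\ldots,b_r\in Z$ to maximize
\[
|\det\nolimits_I(b_1,\ldots,b_r)|\big/q^{2^r-1}.
\]
The maximum exists by compactness. The choice $r=0$ has value $1$, so~(i) holds.

The second condition in~(ii) defines $a_j$ for $j\notin I$, with $|a_j|\le\omega_r$. Because the determinant is non-zero, the first condition then determines the remaining coordinates of $a$.

Let $b\in Z$. Subtract a linear combination of $b_1,\ldots,b_r$ from $b$ to obtain a vector $\tilde b$ that vanishes on $I$. For $j\notin I$,
\[
|\det\nolimits_{I\cup\{j\}}(b_1,\ldots,b_r,b)|=|\tilde b_j|\,|\det\nolimits_I(b_1,\ldots,b_r)| .
\]
Maximality gives $|\tilde b_j|\le q^{2^{r+1}-1}/q^{2^r-1}=q^{2^r}$. Hence
\[
|\ip{b}{a}|=|\ip{\tilde b}{a}|\le d\,q^{2^r}\omega_r=\gamma/4 .
\]
For $w\in U$, convexity of $D$ shows that $b=\gamma(w-u)/(\gamma+D(w))$ lies in $Z$. Applying the last bound to this $b$ proves~(iii).
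\end{proof}

Fix one such choice for each optimal pair. The \emph{type} of the pair consists of $I$ and the rounded coordinates $(x_s+a)_j$, $j\notin I$. Its \emph{simplex} is the projection of
\[
u+\tfrac12\operatorname{conv}\{0,b_1,\ldots,b_r\}
\]
onto the coordinates in $I$. When $r=0$, this is the single point of $\R^0$.

\begin{lemma}\label{lem:overlap}
If two optimal pairs $(u,s)$ and $(u',s')$ have the same type and their simplices intersect, then $h(u)-f_{s'}(u)\le5\gamma$.
\end{lemma}
\begin{proof}
Use primes for the objects attached to the second pair. There are $b\in\operatorname{conv}\{0,b_1,\ldots,b_r\}$ and a corresponding $b'$ such that $w=u+b/2$ and $w'=u'+b'/2$ agree on $I$. The vectors $x_s+a$ and $x_{s'}+a'$ agree outside $I$. Therefore
\begin{equation}\label{eq:orth}
\ip{w-w'}{x_s-x_{s'}}+\ip{w-w'}{a}-\ip{w-w'}{a'}=0 .
\end{equation}
By convexity, $D(w)\le\gamma/2$ and $D'(w')\le\gamma/2$. Since $f_s-f_{s'}=D'-D$, the first term is
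\[
D'(w)-D(w)-D'(w')+D(w')\ \ge\ D'(w)+D(w')-\gamma .
\]
By lemma~\ref{lem:frame}, the second term equals $\ip{u-w'}{a}$ and is at least $-(\gamma+D(w'))/4$. In the same way, $-\ip{w-w'}{a'}\ge-(\gamma+D'(w))/4$. Substituting in~\eqref{eq:orth} gives $D'(w)+D(w')\le2\gamma$.

Finally, $F=D'-D$ is affine and $u=2w-(u+b)$. Thus
\[
D'(u)=F(u)=2F(w)-F(u+b)\le2D'(w)+D(u+b)\le5\gamma .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:packing}
Let $(\Gamma_s)$ be a finite sequence in $\R^K$ with $\sum_s\|\Gamma_{s+1}-\Gamma_s\|_\infty\le K$, and let $0<\varepsilon\le1$. Suppose that $\psi^1,\ldots,\psi^Q\in[-1,1]^K$, that $s_i$ minimizes $\ip{\psi^i}{\Gamma_s}$ over $s$, and that
\begin{equation}\label{eq:violate}
\ip{\psi^i}{\Gamma_{s_j}-\Gamma_{s_i}}>\varepsilon\quad\text{whenever }j<i .
\end{equation}
Then $Q\le C_K\,\varepsilon^{-\alpha}$.
\end{theorem}
\begin{proof}
Discard $\psi^1$. The other vectors are non-zero, and scaling them up to $\|\psi^i\|_\infty=1$ preserves the hypotheses. It suffices to count those on one of the $2K$ facets of the cube, say $\psi_k=\pm1$. Let $y_s=\pm(\Gamma_s)_k$, and let $x_s$ and $-u$ consist of the other $d$ coordinates of $\Gamma_s$ and $\psi$. Then $\ip{\psi}{\Gamma_s}=-f_s(u)$, so each $(\psi^i,s_i)$ gives an optimal pair.

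Take $\gamma=\varepsilon/5$. By~\eqref{eq:violate} and lemma~\ref{lem:overlap}, pairs of the same type have disjoint simplices. Fix $I$, of size $r$. The simplices lie in $[-1,1]^r$, and each has volume at least $2^{-r}q^{2^r-1}/r!$. So each type contains at most
\[
4^r\,r!\;q^{1-2^r}
\]
pairs. This also holds for $r=0$.

To count the types with this $I$, group the indices $s$ by $\lfloor\lambda_s/\omega_r\rfloor$, where $\lambda_s$ is the sup-norm length of the sequence up to $\Gamma_s$. There are at most $1+K/\omega_r$ groups. Each has diameter less than $\omega_r$, and so gives at most $2^d$ rounded points. Since $1/\omega_r=4d\,q^{2^r-2^d}\ge1$, there are at most
\[
C_K\,q^{2^r-2^d}
\]
types. For every $r$, the product of the two counts is at most $C_Kq^{1-2^d}=C_K\gamma^{-\alpha}$. Summing over the $2^d$ sets $I$ completes the proof.
\end{proof}

\subsection{The binning algorithm}
Theorem~\ref{th:packing} shows that repeatedly adding a missing optimal cut soon comes to an end. To cover unbounded scoring rules, we demand a smaller gap at extreme thresholds.

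\begin{theorem}\label{th:upper}
Fix $\delta\in(0,1]$. For every label sequence and every $N\ge1$, there is a binning $B$ with at most $N$ bins such that
\[
R_{\pi,\rho}(B)\le C_{K,\delta}\,\kappa_\delta(\rho)\,N^{-\beta}
\]
simultaneously for all priors $\pi$ and all RBPSRs with $\kappa_\delta(\rho)<\infty$.
\end{theorem}
\begin{proof}
We construct $B$ by the following algorithm.

\medskip
\noindent\textbf{input:} The labels and a tolerance $0<\varepsilon\le1$.

\noindent\textbf{initialization:} $B=\{0,T\}$.

\noindent\textbf{iteration:} While some $(\pi,\eta)$ has $G_B(\pi,\eta)>2\varepsilon\bar\eta^{1-\delta}$, choose any such pair and add to $B$ a cut $t$ that minimizes $e_{\pi,\eta}$.

\noindent\textbf{termination:} We sort the steps into groups and apply theorem~\ref{th:packing} to each group. To a step with data $(\pi,\eta,t)$ assign the integer vector $\nu$ with
\[
\nu_k=\max\bigl(0,\lfloor\log_2(\chi_k/\bar\eta)\rfloor\bigr),
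\]
and put $\varepsilon_\nu=\varepsilon\,2^{\delta\|\nu\|_\infty}$. Since $\chi_k\le1$, we have $\varepsilon_\nu\le\varepsilon\bar\eta^{-\delta}$. This is less than $1$, by~\eqref{eq:trivial} and the loop condition.

Let $W_\nu$ be the set of cuts $s$ with $E_k(s)\le2^{-\nu_k}$ for all $k$. It is an interval, because each $E_k$ is monotonic. It contains $t$, because $\chi_kE_k(t)\le e_{\pi,\eta}(t)\le\bar\eta$ and $E_k(t)\le1$. For $s\in W_\nu$ put
\[
\Gamma_s=\bigl(2^{\nu_k}E_k(s)\bigr)_k,\qquad
\psi=\Bigl(\frac{2^{-\nu_k}\chi_k}{2\bar\eta}\Bigr)_k\in[0,1]^K .
\]
The sequence $\Gamma$ depends on the step only through $\nu$. Its coordinates are monotonic with values in $[0,1]$, so its length is at most $K$. On $W_\nu$ we have $e_{\pi,\eta}(s)=2\bar\eta\ip{\psi}{\Gamma_s}$, so $t$ minimizes $\ip{\psi}{\Gamma_s}$.

A cut $s$ added by an earlier step with the same $\nu$ lies in $B\cap W_\nu$. The loop condition gives
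\[
\ip{\psi}{\Gamma_s-\Gamma_t}>\varepsilon\bar\eta^{-\delta}\ge\varepsilon_\nu .
\]
By theorem~\ref{th:packing}, at most $C_K\varepsilon_\nu^{-\alpha}$ steps share this $\nu$. The algorithm therefore stops with at most
\[
1+C_K\,\varepsilon^{-\alpha}\sum_{\nu\in\Z_{\ge0}^K}2^{-\alpha\delta\|\nu\|_\infty}\ \le\ N_0\,\varepsilon^{-\alpha}
\]
bins, where $N_0$ depends only on $K$ and $\delta$.

\medskip
On termination $G_B(\pi,\eta)\le2\varepsilon\bar\eta^{1-\delta}$ for all $(\pi,\eta)$. Since $\eta(1-\eta)\ge\bar\eta/2$, formula~\eqref{eq:R} gives $R_{\pi,\rho}(B)\le4\varepsilon\kappa_\delta(\rho)$. If $N\ge N_0$, take $\varepsilon=(N_0/N)^\beta$. Otherwise take $\varepsilon=1\le(N_0/N)^\beta$; by~\eqref{eq:trivial}, the algorithm then stops at once with one bin.
\end{proof}

\section{Calibrators that are not binned}
\label{sec:bits}
One might hope to escape theorem~\ref{th:lower} by storing something other than bins, such as spline coefficients or a model whose parameters depend on the prior. We show that the same bound applies to any such representation, once its size is counted in bits.

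For given counts $T_1,\ldots,T_K$, an \emph{$S$-bit scheme} assigns to each label sequence with these counts one of at most $2^S$ states. From the state and the prior it produces a feasible sequence $\pvec$. Both steps are arbitrary, and both may depend on the counts and on the scoring rule.

\begin{theorem}\label{th:bits}
For every integer $S\ge1$ there are counts with $T\le C_KS^\beta$ for which the following holds. For every RBPSR $\rho$, every $S$-bit scheme has excess at least $c_{K,\rho}\,S^{-\beta}$ for some label sequence and some prior.
\end{theorem}
\begin{proof}
Use the counts of \S\ref{sec:sweeps}, with the least $m\ge2$ for which $n-2\ge8S$. Then $T\asymp S^\beta$. Each state determines a family $(\pvec^\pi)$, and hence a set $H$ by lemma~\ref{lem:average}.

Choose an admissible $A$ uniformly at random. For any fixed $H$, Hoeffding's inequality gives
\[
\Pr\bigl(|A\triangle H|\le(n-2)/4\bigr)\le\exp\bigl(-(n-2)/8\bigr)\le \exp(-S).
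\]
Since $2^S\exp(-S)<1$, some $A$ satisfies $|A\triangle H|>(n-2)/4\ge n/5$ for every state. This includes the state assigned to $\ell^A$. Lemma~\ref{lem:average}(i) gives a prior with excess at least $c_{K,\rho}/T$.
\end{proof}

A binning with $N$ bins and its subclass counts can be stored in $O(KN\log T)$ bits. For sequences of the length in theorem~\ref{th:bits}, and rules that satisfy~\eqref{eq:kappa}, theorem~\ref{th:upper} thus gives an $S$-bit scheme with excess $O((S/\log S)^{-\beta})$ as $S\to\infty$. In this range, no representation improves on binning in the worst case by more than a logarithmic factor in storage.

\section{Discussion}
\label{sec:discussion}
For a fixed rule that satisfies the tail condition, the worst-case number of bins needed to come within $\varepsilon$ of PAV at all priors is of order $\varepsilon^{-(1-2^{1-K})}$. This is $\varepsilon^{-1/2}$ in the setting of~\cite{bdp}, $\varepsilon^{-3/4}$ with three subclasses and $\varepsilon^{-7/8}$ with four. Each new subclass halves the distance from the exponent to that of quantile binning.

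The slowdown is caused entirely by not knowing the mixture. Suppose that the proportions of the subclasses within each class are known, and only the prior of $\theta_1$ is not. The decision cost then depends on two monotonic error rates, one averaged over each class. The proof of theorem~\ref{th:upper} applies to these two coordinates and gives the rate $N^{-2}$ for every $K$.

The lower bounds do not rely on unusual scoring rules or on rare subclasses. They hold for every RBPSR, and in our examples each subclass has a fixed positive share of both the data and the prior. They do rely on a mix of subclasses that oscillates rapidly with the score. Data with a smooth curve of error rates can be much easier.

Finally, as in~\cite{bdp}, all costs are measured on the supervised data, and we make no claim about new data. We have not determined how the constants depend on $K$, or whether the logarithmic gap in \S\ref{sec:bits} can be closed.

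\appendix
\section{Note on convex hulls of curves}
The geometric content of the proofs can be stated without reference to calibration.

\begin{corollary}
Let $K\ge2$ and $0<\varepsilon\le1$. The convex hull of any curve of length at most $1$ in $\R^K$ lies within Hausdorff distance $\varepsilon$ of the hull of at most $C_K\varepsilon^{-(1-2^{1-K})}$ points of the curve. For some such curve, every polytope within distance $\varepsilon$ of its hull has at least $c_K\varepsilon^{-(1-2^{1-K})}$ vertices.
\end{corollary}
\begin{proof}
Sample the curve at spacing $\varepsilon/2$. Start with a sample point that minimizes some unit linear functional. While there is a unit functional whose minimum over the chosen points exceeds its minimum over the sample by more than $\varepsilon/2$, add a minimizer. Theorem~\ref{th:packing} bounds the number of points chosen. At the end, the support functions of their hull and of the curve's hull differ by at most $\varepsilon$ on the unit sphere.

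For the lower bound, take the polygonal path through the points $z(t)$ for the labels $\ell^{\Grid}$. It has length $T$. Let a polytope be within distance $1/(17\sqrt K)$ of its hull. For each vertex of the polytope, fix a nearest point of the hull and write it as a convex combination of the $z(t)$.

Given $i\in\Grid$, choose $\phi$ selecting $i$; by~\eqref{eq:signs}, $\|\phi\|_2\le2\sqrt K$. Take a vertex that minimizes $\ip{\phi}{\cdot}$. At its nearest point, this functional is within $4/17<1/4$ of its minimum over the hull. By lemma~\ref{lem:margin}, the convex combination puts weight greater than $1/2$ on $P(i)$. Different $i$ therefore need different vertices, so there are at least $n\asymp T^\alpha$ of them. Scale the path by $1/T$, and take the largest $m$ with $T\le1/(17\sqrt K\,\varepsilon)$. If there is no such $m\ge2$, then $\varepsilon$ is bounded below and the claim is trivial.
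\end{proof}

\end{document}
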